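# The Value of Knowing the Mobility in Delayed Data Offloading

Claude

*Autonomous unpublished manuscript*

**Abstract**—In delayed offloading, a terminal that has lost Wi-Fi holds back its data in the hope of reaching another hotspot. Most strategies are tuned to a mobility model or rely on coverage predictions. We determine how much such knowledge can be worth. The terminal uses one interface at a time, its adjustable cellular speed is at most the fixed Wi-Fi rate, and its Poisson traffic load is below that rate. The cost is the delay added by coverage gaps plus a charge for cellular volume. For unobserved exponential file sizes, we construct randomized policies that know nothing about the mobility. On every coverage pattern, they come within any factor above $e/(e-1)\approx1.58$ of every policy that knows all future coverage, though not future traffic. No constant below $e/(e-1)$ holds for all parameters. For observed sizes with any finite-variance distribution, we obtain the factor 2, and any factor above $e/(e-1)$ if the two rates are equal. For arbitrary traffic, with total delay in the cost, $e/(e-1)$ is achievable with concurrent transmission, and no universal constant is achievable without it.

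## I. Introduction

A user moving through a city sees Wi-Fi only intermittently. In each gap between hotspots, the terminal must choose between paying for cellular transmission and letting its files wait. The right choice depends on when Wi-Fi will return and how long it will last, and hence on how the user moves.

Work on this choice has mostly tried to describe or predict the mobility. Deadline schemes are evaluated on traces in [2] and in a Markov model in [3]. Coverage is predicted in [4], and a dynamic program is solved for known mobility statistics in [5]. The benefit of motion for wireless queues is studied in [6]. Zhou, Ye and Lee [1] point out that most terminals cannot use both interfaces at once. They model such a terminal as an M/MMSP/1 queue and conclude that its deadline should be adapted to its mobility. Their timer does need this: by their formula (3), any fixed positive mean deadline makes the queue unstable at high mobility if Wi-Fi alone cannot carry the load.

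Guarantees that need no mobility model are known for other objectives. Universal scheduling [7] approaches the cost of a finite-lookahead policy at the expense of a growing backlog. The algorithms of [8] are competitive for the offloaded volume. Closest to our objective is speed scaling, where delay plus energy can be kept within a factor 2 of the optimum for a fixed power function [9], [10]. Those results assume that the same speeds can be bought at all times. A terminal without concurrent transmission cannot buy speed while it is on Wi-Fi, and Theorem 6 shows that this rules out a constant guarantee for arbitrary traffic.

In this paper, we compare policies that know nothing about future coverage with policies that know all of it. Put $c^*=e/(e-1)$. The first three results concern a terminal without concurrent transmission, with Wi-Fi at least as fast as cellular and Poisson traffic below the Wi-Fi rate.

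1. For the exponential traffic of [1], the factor $c^*$ is achievable when Wi-Fi is strictly faster, and any larger factor is achievable when the rates are equal (Theorems 1 and 2). The guarantee holds for each coverage pattern and is uniform in the load and the price.
2. For observed file sizes of finite variance, the factor 2 is achievable, and any factor above $c^*$ is achievable when the rates are equal (Theorems 1 and 3).
3. No constant below $c^*$ holds for all parameters (Theorem 4).
4. For arbitrary traffic, concurrent transmission gives the factor $c^*$, even against a schedule that knows the future traffic. Without it, no universal constant exists (Theorems 5 and 6).

Our construction is a ladder of simulated terminals, each of which sets its cellular speed by the delay it incurs beyond those below it. Several ingredients have earlier sources. The constant $c^*$ comes from ski rental [11], and mixing a family of policies with exponential weights follows [12]. Charging each decision its expected future cost and balancing two such costs is the method of [13] in inventory control. For shortest-remaining-processing-time (SRPT) service, the partial-sum comparison goes back to [14], the value function to [15], and its integral form is suggested by [16]. All the facts we need from these works are proved below.

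Section II describes the model. Section III analyzes the delay and the cellular volume. Section IV proves the guarantees and the lower bounds, and Section V concludes.

## II. Delayed Offloading Under Unknown Mobility

### A. Offloading Procedure

A *trip* is described by its set of gaps $\mathcal G\subset[0,\infty)$, an arbitrary finite union of bounded intervals. Outside $\mathcal G$, the terminal transmits over Wi-Fi at rate $\mu_2$. Inside $\mathcal G$, it chooses a cellular speed $s(t)\in[0,\mu_1]$, with $s=0$ when it is empty. Intermediate speeds represent rate limiting or duty cycling. Handovers take no time.

The terminal starts empty. Files arrive in a Poisson stream of rate $\lambda$ and have i.i.d. positive sizes of mean 1. Until Section IV-D, we assume
$$0<\mu_1\le\mu_2,\qquad \delta:=\mu_2-\lambda>0 .$$
Given the first condition, the second is necessary for stability. We consider two traffic models.

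- **Exponential model.** Sizes are exponential and are not observed, as in the queue of [1]. The state $X$ is the number of files.
- **Known-size model.** The size $S$ has finite variance and is observed on arrival. Service may be preempted. The state $X$ is the list of remaining sizes $x_j$.

In both models, $n=n(X)$ denotes the number of files.

### B. Cost and Benchmark

Let $n_W(t)$ be the number of files at a terminal that always has Wi-Fi and, in the known-size model, uses SRPT. The *added delay* and the *cellular volume* of a policy are
$$D=\int_0^\infty\big(En(t)-En_W(t)\big)\,dt,\qquad V=E\int_{\mathcal G}s(t)\,dt .$$
Given a price $p>0$, its cost is $J=D+pV$. Subtracting the unavoidable delay makes a multiplicative guarantee stronger.

An *informed* policy knows $\mathcal G$ in advance. An *oblivious* policy sees only past and present coverage. Both know the rates, the price and the traffic law. Both observe the traffic as it unfolds and may randomize. An oblivious policy is *$c$-competitive* if
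$$J\le c\,J_Y\quad\text{for every trip and every informed policy }Y .$$
By conditioning, this inequality extends to any random trip independent of the traffic. We write $\sigma(t)$ for the cellular speed of $Y$.

## III. Analysis of Delay and Cellular Volume

We run several terminals on the same arrivals. In the known-size model, they also see the same sizes. In the exponential model, they share a unit-intensity Poisson process on $[0,\infty)\times[0,\mu_2]$. A nonempty terminal with speed $v$ just before time $t$ completes a file at each point $(t,u)$ with $u\le v$.

A real terminal can simulate others under this coupling. In the exponential model, it gives each of its own completions a uniform height in $[0,v]$ and draws the remaining points privately.

### A. Weight of a Backlog

We assign each state a weight $m(X)$, which will turn out to be the delay caused by losing one unit of service. In the exponential model, put $m=n/\delta$. In the known-size model, put
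$$\delta_r=\mu_2-\lambda E[S;\,S\le r],\qquad g(x)=x\int_x^\infty\frac{dr}{\delta_r r^2},\qquad m(X)=\sum_j g(x_j).$$
The function $1/\delta_r$ is nondecreasing from $1/\mu_2$ to $1/\delta$, so $m\le n/\delta$. Writing $1/\delta_r=1/\mu_2+\nu((0,r])$ for a finite measure $\nu$, we get
$$m(X)=\frac{n(X)}{\mu_2}+\int\frac1a\sum_j\min(x_j,a)\,\nu(da). \tag{1}$$
In particular, $g$ is nondecreasing and concave on $(0,\infty)$, and service never increases $m$.

### B. Cellular Volume

The *lag* of $X$ behind $Y$ is $\Phi=(n(X)-n(Y))^+$ in the exponential model. In the known-size model, let $L_k(X)$ be the total remaining size after deleting the $k$ largest files, and put
$$\Phi=\max_{k\ge0}\big(L_k(X)-L_k(Y)\big)\ge0 .$$

**Lemma 1.** *Let $X$ and $Y$ run at speeds $v$ and $v'$. In the known-size model, let $X$ use SRPT and let $Y$ use any service order.*

*(a) If $\Phi=0$, then $n(X)\le n(Y)$ and $m(X)\le m(Y)$.*

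*(b) Arrivals do not increase $\Phi$. Its drift due to service is at most $v'-v$ when $\Phi>0$, and at most $(v'-v)^+$ when $\Phi=0$.*

*(c) If $v\ge v'$ whenever $X$ is nonempty during some interval, then $\Phi$ does not increase during that interval.*

*Proof.* In the exponential model, all three statements follow directly from the coupling. Consider known sizes. Statement (a) follows from (1) and the identities
$$n(X)=\min\{k:L_k(X)=0\},\qquad \sum_j\min(x_j,a)=\min_k\big(ka+L_k(X)\big).$$

An arrival of size $a$ replaces $L_k$ by $\min(L_k+a,L_{k-1})$, where $L_{-1}=\infty$. This preserves the inequalities $L_k(X)\le L_k(Y)+\Phi$.

Between arrivals, $\Phi$ is Lipschitz, so its derivative vanishes almost everywhere on $\{\Phi=0\}$. If $\Phi>0$, each maximizing $k$ has $L_k(X)>0$. SRPT then decreases $L_k(X)$ at rate $v$, while $L_k(Y)$ decreases at rate at most $v'$. This proves (b) and (c). ∎

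By (a) and (c), switching to SRPT at unchanged speeds never increases the number of files. We therefore assume that all known-size policies use SRPT. The same statements give $n_W\le n$.

The lag starts at zero, is nonnegative, and does not increase outside $\mathcal G$. Integrating (b) and using $(\sigma-s)^+=\sigma-s+(s-\sigma)^+$, we obtain
$$V_X\le V_Y+E\int_{\mathcal G}(s-\sigma)^+\,\mathbf 1\{\Phi=0\}\,dt . \tag{2}$$

### C. Added Delay

A backlog left by a gap keeps causing delay after Wi-Fi returns, when the terminal has no decision left to make. The next identity moves all of this delay into the gaps. It is the step that needs Poisson arrivals.

**Lemma 2.** *For every trip and every policy,*
$$D=E\int_{\mathcal G}H(t)\,dt,\qquad\text{where } H=(\mu_2-s)\,m(X). \tag{3}$$

*Proof.* We find a function $U$, zero at the empty state, whose drift at speed $v$ is
$$b-n+(\mu_2-v)\,m \tag{4}$$
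for a constant $b$. In the exponential model, take $U=n(n+1)/(2\delta)$. Its drift is $(\lambda(n+1)-vn)/\delta$, which is (4) with $b=\lambda/\delta$.

In the known-size model, take
$$U(X)=\sum_j\int_0^{x_j}g(y)\,dy+\sum_{j<k}(x_j\wedge x_k)\,g(x_j\vee x_k).$$
Serving the smallest file at speed $v$ decreases $U$ at rate $vm$, and $U$ does not jump at completions. For arrivals, we have
$$\lambda E\big[(x\wedge S)\,g(x\vee S)\big]=x\int_x^\infty\frac{\mu_2-\delta_r}{\delta_r r^2}\,dr=\mu_2g(x)-1 .$$
Summing over the files present gives (4) with $b=\lambda E\int_0^Sg(y)\,dy$.

Apply Dynkin's formula to the terminal and to the permanent Wi-Fi terminal $X_W$, and subtract:
$$E\int_0^T(n-n_W)\,dt+E\big[U(X(T))-U(X_W(T))\big]=E\int_{\mathcal G\cap[0,T]}H\,dt. \tag{5}$$

Let $\zeta$ be the first time after the last gap at which $X$ is empty. The two terminals agree from $\zeta$ on. Since $\lambda<\mu_2$ and sizes have finite variance, the number and the total size of the files arriving before $\zeta$ are square integrable. Moreover, $U\le n^2/\delta$ in the exponential model and $U\le n\sum_jx_j/\delta$ in the known-size model. By dominated convergence, the second term of (5) vanishes as $T\to\infty$. ∎

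Identity (5) also connects $J$ with the measures of [1]. Truncate an endless trip at time $T$, and suppose the benchmark satisfies $EU(Y(T))=o(T)$. Suppose also that both policies have a long-run mean delay $d$ and offloading efficiency $\eta$. Dividing by $\lambda T$ and using Little's law, $c$-competitiveness gives
$$d-d_W+p(1-\eta)\le c\,\big[d_Y-d_W+p(1-\eta_Y)\big],$$
where $d_W$ is the mean delay under permanent Wi-Fi.

### D. Ladders of Simulated Terminals

A *ladder* is a sequence of coupled terminals, called *rungs*, in which the speed of each rung depends only on its own state and those of lower rungs. The real terminal picks one rung at random at time zero. It acts as that rung and simulates the lower ones. A subscript $i$ refers to rung $i$.

In all our ladders, the speeds are locally Lipschitz functions of the remaining sizes between arrivals and completions, so the dynamics are well defined. Fix a step $\varepsilon>0$.

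**Lemma 3.** *Let $Y$ be informed, and let $M_0(t)\le H_Y(t)$ on $\mathcal G$. Put $M_i=M_{i-1}+\varepsilon s_i$ for $1\le i\le k$, and suppose $H_i=M_i$ whenever $s_i>0$. Then*
$$E\int_{\mathcal G}M_k\,dt\le D_Y+k\varepsilon V_Y .$$

*Proof.* Let $\Phi_i$ be the lag of rung $i$ behind $Y$. By (2), the left side is at most
$$k\varepsilon V_Y+E\int_{\mathcal G}\Big[M_0+\varepsilon\sum_{i=1}^k(s_i-\sigma)^+\mathbf 1\{\Phi_i=0\}\Big]dt .$$
By Lemma 2, it suffices to bound the bracket by $H_Y$. This is the hypothesis if the sum vanishes.

Otherwise, let $j$ be the largest index of a nonzero term. Then $s_j>\sigma$, and $m(X_j)\le m(Y)$ by Lemma 1(a). The bracket is therefore at most
$$M_j=(\mu_2-s_j)\,m(X_j)\le(\mu_2-\sigma)\,m(Y)=H_Y. \qquad ∎$$

**Lemma 4.** *Suppose numbers $B_i$, with $B_{l-1}=0$, satisfy $D_i\le B_i$ and $\varepsilon V_i\le B_i-B_{i-1}$ for $l\le i\le k$. Put $\beta=p/(p+\varepsilon)$. Then*
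$$\sum_{i=l}^k(1-\beta)\beta^{k-i}J_i\le B_k ,$$
*and the coefficients sum to $1-\beta^{k-l+1}$.*

*Proof.* We have $J_i\le B_i+(p/\varepsilon)(B_i-B_{i-1})$, which is equivalent to $(1-\beta)J_i\le B_i-\beta B_{i-1}$. Multiply by $\beta^{k-i}$ and sum. ∎

## IV. Performance Guarantees

### A. $\mu_1=\mu_2=\mu$

Fix an integer $N\ge1$, and put $\varepsilon=p/N$ and $M_0=0$. In a gap, define successively for $i=1,\dots,N$
$$s_i=\frac{\big(\mu\,m(X_i)-M_{i-1}\big)^+}{m(X_i)+\varepsilon},\qquad M_i=M_{i-1}+\varepsilon s_i . \tag{6}$$
These speeds lie in $[0,\mu)$ and vanish at empty rungs.

**Theorem 1.** *Let $\lambda<\mu_1=\mu_2$. In either traffic model, following rung $i$ of (6) with probability proportional to $(1+1/N)^i$ is $c_N$-competitive, where*
$$c_N=\frac1{1-(1+1/N)^{-N}} .$$
*The factor $c_N$ decreases from $c_1=2$ to $e/(e-1)$ as $N\to\infty$.*

*Proof.* By (6), $H_i\le M_i$, with equality when $s_i>0$. Put $B_i=E\int_{\mathcal G}M_i\,dt$. Then $B_0=0$ and $B_i-B_{i-1}=\varepsilon V_i$, and $D_i\le B_i$ by Lemma 2.

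Lemma 3 gives $B_N\le D_Y+pV_Y=J_Y$. Apply Lemma 4 with $l=1$, $k=N$ and $\beta=N/(N+1)$, and divide by the total weight $1-\beta^N$. ∎

### B. $\mu_1<\mu_2$

Rule (6) may now ask for more than the cellular rate. In the exponential model, we avoid this by choosing the step so that neighboring rungs never differ by more than one file. Put
$$\kappa=\frac{\mu_2-\mu_1}{\mu_1},\qquad \varepsilon=\frac\kappa\delta .$$
Rung 0 uses speed $\mu_1$ in a gap whenever it is nonempty. For $i\ge1$, write $n=n_{i-1}$ and set
$$s_i=\begin{cases}\dfrac{n\,s_{i-1}}{n+\kappa}, & n_i=n,\\[3mm] \dfrac{n\,s_{i-1}+(1+\kappa)\mu_1}{n+1+\kappa}, & n_i=n+1 .\end{cases} \tag{7}$$

Write $p/\varepsilon=N+\theta$ with $N\ge0$ an integer and $0\le\theta<1$. With $\beta=p/(p+\varepsilon)$, define
$$a_i=(1-\beta)\big[(1-\theta)\beta^{N-i}\mathbf 1\{i\le N\}+\theta\beta^{N+1-i}\big],\qquad 0\le i\le N+1 . \tag{8}$$

**Theorem 2.** *In the exponential model with $\mu_1<\mu_2$ and $\lambda<\mu_2$, following rung $i$ of (7) with probability proportional to $a_i$ is $e/(e-1)$-competitive.*

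*Proof.* We first check that the ladder is feasible. In the first case of (7), $0\le s_i\le s_{i-1}$, so rung $i$ completes a file only when rung $i-1$ does. In the second case, $s_{i-1}\le s_i\le\mu_1$, so rung $i$ completes a file whenever rung $i-1$ does. Arrivals and Wi-Fi service also preserve $n_i-n_{i-1}\in\{0,1\}$. By induction on $i$, the two cases are exhaustive and all speeds lie in $[0,\mu_1]$.

Since $(1+\kappa)\mu_1=\mu_2$, both cases of (7) say that
$$(\mu_2-s_i)\,n_i=(\mu_2-s_{i-1})\,n_{i-1}+\kappa s_i ,$$
that is, $H_i=H_{i-1}+\varepsilon s_i$. Also $H_0=\varepsilon\mu_1n_0\ge\varepsilon s_0$. Lemma 2 yields
$$\varepsilon V_0\le D_0,\qquad \varepsilon V_i=D_i-D_{i-1}\quad(i\ge1). \tag{9}$$

Rung 0 always uses the highest available speed. Thus $n_0\le n(Y)$ by Lemma 1, and $H_0\le H_Y$. Lemma 3 with $M_0=H_0$ gives
$$D_k\le D_Y+k\varepsilon V_Y\qquad(k\ge0). \tag{10}$$

Apply Lemma 4 with $l=0$ and $B_i=D_i$, once for $k=N$ and once for $k=N+1$. By (10),
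$$\sum_ia_iJ_i\le(1-\theta)D_N+\theta D_{N+1}\le D_Y+pV_Y .$$
Finally, $(N+1+\theta)(1-\beta)=1$. Using $1-x\le e^{-x}$, we get
$$\sum_ia_i=1-\beta^{N+1}\big(1-\theta(1-\beta)\big)\ge1-e^{-1}. \qquad ∎$$

The rungs (7) do not depend on $p$. One ladder therefore approximates the entire tradeoff between delay and cellular volume.

**Corollary 1.** *Under the assumptions of Theorem 2, fix a trip, an informed policy $Y$ and $\xi>0$. Some mixture of the rungs (7), which may depend on these data, satisfies both $D\le c^*D_Y+\xi$ and $V\le c^*V_Y+\xi$.*

*Proof.* Otherwise $(c^*D_Y,c^*V_Y)$ lies outside the closure of $\operatorname{conv}\{(D_i,V_i)\}+\mathbb R_+^2$. A linear functional with nonnegative coefficients separates it strictly from that set. The set lies in $\mathbb R_+^2$, so a small perturbation makes both coefficients positive. Their ratio is a price at which Theorem 2 fails. ∎

For known sizes, we use a single rung and cap its speed:
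$$s=\min\Big\{\mu_1,\ \frac{\mu_2\,m(X)}{m(X)+p}\Big\}. \tag{11}$$

**Theorem 3.** *In the known-size model with $\mu_1<\mu_2$ and $\lambda<\mu_2$, SRPT with the speed (11) is 2-competitive.*

*Proof.* Put $\bar m=p\mu_1/(\mu_2-\mu_1)$. The speed equals $\mu_1$ exactly when $m(X)\ge\bar m$, and
$$H-ps=(\mu_2-\mu_1)\big(m(X)-\bar m\big)^+ . \tag{12}$$

We claim that $m(X(t))\le\bar m+m(Y(t))$ at all times. Suppose $m(X(t))>\bar m$, and let $t_0\le t$ be the last time the weight rose above $\bar m$. This is an arrival time, and the state $Z$ just before it has $m(Z)\le\bar m$.

Compare $X$ with the system formed by $Y$ and an extra copy of $Z$ that is never served. The lag is zero just before $t_0$. It stays zero on $[t_0,t]$ by Lemma 1(c), because $X$ uses the highest available speed there. Lemma 1(a) proves the claim. With (12), the claim gives
$$0\le H-ps\le H_Y .$$

By Lemma 2 and (2),
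$$J=2pV+E\int_{\mathcal G}(H-ps)\,dt\le2pV_Y+E\int_{\mathcal G}\big[H-ps+2p(s-\sigma)^+\mathbf 1\{\Phi=0\}\big]dt .$$
If $\Phi=0$ and $s>\sigma$, then $H\le H_Y$, and the bracket is at most $H+ps\le2H\le2H_Y$. Otherwise the bracket equals $H-ps\le H_Y$. Hence $J\le2J_Y$. ∎

### C. The Constant $e/(e-1)$ Cannot Be Lowered

One exponentially distributed gap, as in the channel of [1], already forces this constant. Knowing the gap's distribution does not help.

**Theorem 4.** *Let $c<e/(e-1)$ and $\lambda=p=1$. If $\mu_1$ is large enough and $\mu_2\ge\mu_1$, no oblivious policy is $c$-competitive. This holds in the exponential model and in the known-size model with unit sizes.*

*Proof.* Take $\mathcal G=[0,T)$, where $T$ is exponential with mean 1. Until $T$, an oblivious policy behaves as it would in an endless gap. In that gap, flow balance gives $En(t)\ge t-\int_0^tEs(u)\,du$. Therefore
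$$\int_0^\infty e^{-t}E\big[n(t)+s(t)\big]\,dt\ge1 .$$
In either model, an initially empty queue served at constant speed $v>1$ has mean length at most $1/(v-1)$. So $En_W\le1/\delta$. Since $n\ge n_W$ at all times, the cost averaged over $T$ is at least $1-1/\delta$.

Let $Y$ use full cellular speed until time $(T-1)^+$ and then wait. Its average volume is at most $E(T-1)^+=1/e$. Given $T$, its mean queue length at time $t<T$ is at most
$$\frac1{\mu_1-1}+\big(t-(T-1)^+\big)^+ .$$
We also have $H_Y\le\mu_2n(Y)/\delta$ and $E[\min(T,1)^2]/2=1-2/e$. The average cost of $Y$ is thus at most
$$\frac1e+\frac{\mu_2}{\delta}\Big(\frac1{\mu_1-1}+1-\frac2e\Big).$$
As $\mu_1\to\infty$, the two bounds tend to $1$ and $1-1/e$, uniformly in $\mu_2\ge\mu_1$. Hence some value of $T$ violates $J\le cJ_Y$. ∎

### D. The Role of Concurrent Transmission

We now allow any finite sequence of arrival times and sizes, with sizes observed on arrival and preemption permitted. In this subsection, $D=E\int_0^\infty n\,dt$ is the total delay. The benchmark knows both the coverage and the traffic.

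A *concurrent* terminal has an arbitrary bounded measurable Wi-Fi rate $w(t)\ge0$. At any time it may add a cellular speed $s\in[0,\mu_1]$ and serve a file at rate $w+s$. No relation between the two rates is assumed. Consider the SRPT ladder
$$s_0=\mu_1\mathbf 1\{n_0>0\},\qquad s_i=\mu_1\mathbf 1\{n_i>n_{i-1}\}. \tag{13}$$

**Theorem 5.** *For a concurrent terminal, the ladder (13) with the weights (8) and $\varepsilon=1/\mu_1$ is $e/(e-1)$-competitive for all traffic sequences and Wi-Fi rates. No smaller constant holds for all parameters.*

*Proof.* List remaining sizes in decreasing order and pad the lists with zeros. Let $X$ and $X'$ be SRPT queues with the same arrivals, and let $q\in\{0,1\}$. Suppose $X$ is at least as fast as $X'$ whenever $n=n'+q$. We claim that the inequalities
$$x_{j+q}\le x'_j\qquad(j\ge1)$$
are preserved.

They say that $X$ has at most $q$ more files than $X'$ above every size threshold, so common arrivals preserve them. During service, the only entry of $X'$ that decreases is $x'_{n'}$. If $n<n'+q$, then $x_{n'+q}=0$. If $n=n'+q$, then $x_{n'+q}$ is in service and decreases at least as fast. This proves the claim.

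Apply the claim to $(X_i,X_{i-1})$ with $q=1$ and to $(X_{i-1},X_i)$ with $q=0$. It gives $n_i-n_{i-1}\in\{0,1\}$. Hence $n_i=n_{i-1}+\varepsilon s_i$, and (9) holds.

Inequality (2) holds with $\mathcal G$ replaced by $[0,\infty)$, since $w$ cancels in Lemma 1(b). Consequently,
$$D_k\le k\varepsilon V_Y+\int_0^\infty\Big[n_0+\varepsilon\sum_{i=1}^ks_i\mathbf 1\{\Phi_i=0\}\Big]dt .$$
Rung 0 has zero lag. If $j\le k$ is the highest rung with zero lag, the bracket is at most $n_j\le n(Y)$. This proves (10), and the last step of the proof of Theorem 2 applies unchanged.

For the lower bound, take $p=1$ and one unit file at time zero. Let $w=0$ until an exponential time $T$ of mean 1, and $w=\mu_1$ afterwards. Before $T$ we have $n(t)\ge1-\int_0^ts(u)\,du$, so every oblivious policy pays at least 1 on average. The benchmark pays at most $E\min(T,1)+1/\mu_1$, which tends to $1-1/e$. ∎

**Theorem 6.** *Consider a terminal without concurrent transmission, with $\gamma=1-\mu_1/\mu_2>0$. For each integer $K\ge1$ and the price $p=K^3/\mu_1$, there is a traffic sequence on which every oblivious policy has competitive ratio at least $\gamma K/8$. This holds even if the policy is told the sequence in advance.*

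*Proof.* All files have size $a=\mu_1/K^2$. A batch of $K^2$ files arrives at time zero. Put $t_1=1+\mu_1/\mu_2$. During $[t_1,t_1+K^2)$, one further file arrives every $a/\mu_2$ time units, starting at $t_1$.

On the trip $\mathcal G=[0,1)$, Wi-Fi alone clears the batch by $t_1$, so the optimal cost is at most $4K^2$. On the trip $\mathcal G=[0,t_1)$, cellular service can clear the batch by time 1, so the optimal cost is at most $4K^3$.

An oblivious policy sends the same expected fraction $\alpha$ of the batch before time 1 on both trips. If $\alpha\ge\gamma/2$, it pays at least $\gamma K^3/2$ on the first trip.

Otherwise, on the second trip, the expected fraction left at $t_1$ is at least $1-\alpha-\mu_1/\mu_2\ge\gamma/2$. The later arrivals use up the Wi-Fi rate, so the remaining work does not fall below that level for $K^2$ time units. The expected number of files is at least $\gamma K^2/2$ throughout, and the cost is at least $\gamma K^4/2$. In both cases, the ratio is at least $\gamma K/8$. ∎

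## V. Conclusion

Consider the terminal and the exponential traffic of [1], with an adjustable cellular speed, Wi-Fi at least as fast as cellular, and a load below the Wi-Fi rate. The largest factor that perfect knowledge of the mobility can save, over all trips and parameters, is exactly $e/(e-1)$. The mobility still determines how much delay and cellular traffic are unavoidable, but the terminal need not estimate it to come within this factor. For arbitrary traffic, the same constant holds with concurrent transmission, and no universal constant holds without it.

Two cases remain open for terminals without concurrent transmission. For general known sizes with $\mu_1<\mu_2$, we have only placed the best constant between $e/(e-1)$ and 2. For $\mu_1>\mu_2$, the rate $H$ in (3) can be negative, and our comparison gives no guarantee.
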